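# Convex and Non-Convex Weight Classes in Committee Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two distributions of voting weights are equivalent if they select the same winner at every preference profile. We ask whether one can move between equivalent distributions without changing any decision on the way. For instant runoff, Coombs, Black, Kemeny–Young, maximin, and Schulze rule a straight line always works: their weight classes are convex for all numbers of players and alternatives. For three alternatives and an integer scoring rule followed by a majority runoff, all classes are convex exactly if the scores are those of plurality, Borda, or antiplurality. For any other such scores, every compact polyhedron is a retract of some class with sufficiently many players, and deciding whether two distributions are connected within their class is PSPACE-complete.

**Keywords:** weighted voting · committee games · runoff rules · Condorcet methods · geometry of voting

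## 1 Introduction

Three shareholders own 35%, 43%, and 22% of a firm. They choose among three proposals by awarding 4, 1, and 0 points per share, dropping the proposal with the fewest points, and holding a majority vote on the other two. Suppose the second shareholder sells 2% of the stock to the first. Nothing changes: the distribution (37%, 41%, 22%) yields the old winner at each of the 216 preference profiles. Now suppose the sale is made in three equal installments. After the second installment, there are preferences at which a different proposal wins. A reform without any effect acquires one when it is phased in.

This cannot happen in binary weighted voting, where the representations of a game form a convex polyhedron (see, e.g., Mason and Parsley 2011). Nor can it happen for the rules with which Kurz, Mayer, and Napel (2020) introduced *weighted committee games*. They described the equivalence classes of weights under plurality, Borda, antiplurality, and Copeland rule by linear inequalities, and based their weightedness test on this description. Mayer and Napel (2021) and Kurz (2026) extended the classification to general scoring rules for three alternatives, whose classes are again convex. Runoff and Schulze committees appear in the power analysis of Kurz, Mayer, and Napel (2019). To our knowledge, nobody has asked which rules have convex classes.

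A sufficient condition is *consistency*: an alternative that wins in two electorates also wins in their union. This essentially singles out scoring rules (Smith 1973; Young 1975). Convexity of classes demands much less. It concerns only weight vectors that agree at *all* profiles, and agreement elsewhere may exclude a violation of consistency at a given profile.

We show that this is what happens for instant runoff, Coombs, Black, Kemeny–Young, maximin, and Schulze rule. None of them is consistent, yet all have convex classes. Moreover, Coombs rule has the same classes as plurality rule, and Schulze rule has the same classes as maximin rule.

Our main result concerns scoring runoffs with three alternatives and integer scores, as in the example. Plurality, Borda, and antiplurality scores give convex classes. Every other scoring vector gives classes that can be arbitrarily complicated as the number of players grows. They can have arbitrarily many components and holes of any dimension, and it is PSPACE-complete to tell whether a reform can be phased in without affecting decisions. The statement resembles Mnëv's (1988) universality theorem for point configurations, but the proof does not use it.

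## 2 Notation and definitions

### 2.1 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players and $A$ a set of $m\ge 3$ alternatives. A profile $\mathbf P$ assigns a strict ranking of $A$ to each player, and $N_{xy}$ is the set of players who rank $x$ above $y$. Weights are vectors $\mathbf w\in\mathbb R^n_{\ge0}\setminus\{\mathbf 0\}$, with $w(S)=\sum_{i\in S}w_i$. All tallies, scores, and majorities are weighted. Table 1 lists the rules.

| Rule | Decision |
|---|---|
| Plurality | Maximize the weight of first places. |
| Instant runoff | Repeatedly drop an alternative with the least weight of first places, until one is left. |
| Coombs | Repeatedly drop an alternative with the greatest weight of last places, until one is left. |
| Black | Choose the Condorcet winner, which strictly beats each rival by majority. If there is none, maximize the Borda score. |
| Kemeny–Young | Choose the top of a ranking that minimizes the sum of $w(N_{yx})$ over all pairs with $x$ above $y$. |
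| Maximin | Maximize $\min_{y\ne x}w(N_{xy})$. |
| Schulze | Choose $x$ with $\mathrm{cost}(x,y)\le\mathrm{cost}(y,x)$ for all $y\ne x$. |
| Scoring runoff $r^{\mathbf s}$, $m=3$ | Drop an alternative with the lowest $\mathbf s$-score, then apply majority rule. |

*Table 1: Voting rules*

For Schulze's (2011) rule, an arc $x\to y$ has the *opposing coalition* $N_{yx}$ and costs $w(N_{yx})$. A path costs as much as its most expensive arc, and $\mathrm{cost}(x,y)$ is the least cost of a path from $x$ to $y$.

A scoring vector $\mathbf s\in\mathbb Z^3$ awards $s_j$ points for position $j$. Its gaps $p=s_1-s_2$ and $q=s_2-s_3$ are non-negative and not both zero. The cases $q=0$, $p=q$, and $p=0$ are plurality, Borda, and antiplurality scores. We call all other scoring vectors *skew*.

Ties are broken by a fixed priority order on $A$. The first of several tied winners is chosen, and the last of several alternatives tied for elimination is dropped.

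### 2.2 Weight classes and phase-ins

Given a rule, write $\mathbf w\sim\mathbf w'$ if both vectors yield the same winner at every profile. The equivalence classes of $\sim$ are called *classes*. Players keep their names here, whereas Kurz, Mayer, and Napel (2020) also identify classes that differ by a permutation of the players.

As these authors note, ties can be detected by renaming alternatives. Thus $\mathbf w\sim\mathbf w'$ implies equal winners under *every* priority order. For rules without elimination, it means that the sets of tied winners always agree. We use this throughout.

Classes are closed under positive scaling. So they are all convex if and only if $\mathbf w\sim\mathbf w'$ implies $\mathbf w+\mathbf w'\sim\mathbf w$. A *neutral phase-in* from $\mathbf w$ to $\mathbf w'$ is a continuous path between them that stays in one class.

## 3 Convexity of equivalence classes

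### 3.1 Illustration

We first verify the opening example. Its scores $\mathbf s=(4,1,0)$ are equivalent to the Dowdall scores $(1,\frac12,\frac13)$. Under $\mathbf w=(35,43,22)$ and $\mathbf w'=(37,41,22)$, any two players form a majority. At $\mathbf P=(acb,bca,cab)$, therefore, $c$ is the Condorcet winner and $a$ beats $b$. Table 2 shows the effect of the installments.

| Weights | Score of $a$ | Score of $b$ | Score of $c$ | Dropped | Winner |
|---|---|---|---|---|---|
| $\mathbf w$ | 162 | 172 | 166 | $a$ | $c$ |
| $\frac13\mathbf w+\frac23\mathbf w'$ | $167\frac13$ | $166\frac23$ | 166 | $c$ | $a$ |
| $\mathbf w'$ | 170 | 164 | 166 | $b$ | $c$ |

*Table 2: Decisions at $\mathbf P=(acb,bca,cab)$*

It remains to check $\mathbf w\sim\mathbf w'$. Every score difference has the form $\mathbf d\cdot\mathbf w$ with $\mathbf d\in\{\pm1,\pm3,\pm4\}^3$, and $\mathbf d$ determines the profile up to renaming alternatives. The signs of $\mathbf d\cdot\mathbf w$ and $\mathbf d\cdot\mathbf w'$ can differ only if $|36d_1+42d_2+22d_3|\le|d_1-d_2|$. Up to sign, the solutions are
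$$(4,-4,1),\ (3,-1,-3),\ (1,-3,4)\qquad\text{and}\qquad(3,-3,1),\ (3,-4,3),\ (4,-3,-1).$$
The first three belong to $\mathbf P$. The others compare $a$ with $b$ at $(abc,bac,cab)$, $(abc,bca,abc)$, and $(acb,bac,cba)$. At these profiles $c$ scores at most 125 and its rivals more than 180, so $c$ is dropped under both vectors. Hence $\mathbf w\sim\mathbf w'$, and their class is not convex.

### 3.2 Rules with convex classes

In the illustration, $c$ wins for two different reasons, and no other profile reveals which one applies. For many familiar rules the other profiles reveal enough. All proofs are in Appendix A.

**Proposition 1.** *For all $n$ and $m\ge3$, the classes of instant runoff, Black, and Kemeny–Young rule are convex.*

**Proposition 2.** *For all $n$ and $m\ge3$, Coombs rule has the same classes as plurality rule. In particular, they are convex.*

So the plurality enumerations of Kurz, Mayer, and Napel (2020) also enumerate Coombs committees. For $m=3$ and $n=3,4,5$ there are 6, 34, and 852 up to permutations of the players.

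**Proposition 3.** *For all $n$ and $m\ge3$, maximin and Schulze rule have the same classes. Under either rule, $\mathbf w\sim\mathbf w'$ if and only if the following conditions hold.*

*(M) For each $S\subseteq N$, the numbers $w(S)-w(N\setminus S)$ and $w'(S)-w'(N\setminus S)$ have the same sign.*

*(C) If $N=S_1\cup\dots\cup S_m$ and no $S_j$ holds more than half of the weight, then the same indices $j$ maximize $w(S_j)$ and $w'(S_j)$.*

*In particular, the classes are convex.*

The sets in (C) may overlap or be empty. Restricting (C) to disjoint sets gives, together with (M), plurality equivalence. Any weight change that matters under plurality rule therefore also matters under maximin and Schulze rule.

## 4 Geometry of scoring runoff classes

Let $m=3$. A Condorcet winner wins a scoring runoff as soon as it outscores one rival *or* the other. The next result shows that, for skew scores, any system of such either-or conditions can be built into a single class.

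**Proposition 4.** *Fix a skew $\mathbf s\in\mathbb Z^3$. Let $f_1,g_1,\dots,f_\ell,g_\ell$ be linear forms on $\mathbb R^k$ with integer coefficients such that*
$$X=\Big\{\mathbf x\in\mathbb R^k_{>0}\ \Big|\ \textstyle\sum_i x_i=1,\ \min\{f_j(\mathbf x),g_j(\mathbf x)\}<0\text{ for all }j\Big\}$$
*is non-empty. Then for some $n$ there are a class $\mathcal E$ of $r^{\mathbf s}$ and continuous maps $\iota\colon X\to\mathcal E$ and $\rho\colon\mathcal E\to X$ such that $\rho\circ\iota$ is the identity. If the coefficients are given in unary and $\mathbf x\in X$ is rational, then $\iota(\mathbf x)$ is rational and computable in polynomial time.*

In other words, $X$ is homeomorphic to a retract of $\mathcal E$. The difficulty is that a class is defined by all $6^n$ profiles. We must impose the desired conditions at a few of them and ensure that no other profile discloses which half of a condition holds.

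**Proposition 5.** *Let $m=3$ and let $\mathbf s\in\mathbb Z^3$ be a scoring vector.*

*(a) If $\mathbf s$ gives plurality, Borda, or antiplurality scores, then all classes of $r^{\mathbf s}$ are convex, for every $n$.*

*(b) Otherwise, every non-empty finite simplicial complex is homeomorphic to a retract of a class of $r^{\mathbf s}$, for some $n$.*

The homology of a retract is a direct summand of the homology of the whole space. So part (b) yields classes with arbitrarily many components, with holes of any dimension, and with any finite abelian group inside their homology.

In case (a), a neutral phase-in exists between any two equivalent vectors. In case (b), its existence is hard to decide.

**Proposition 6.** *Fix a skew $\mathbf s\in\mathbb Z^3$. Given $n$ and two integer weight vectors in binary notation, it is PSPACE-complete to decide whether a neutral phase-in between them exists under $r^{\mathbf s}$. The problem remains PSPACE-hard for vectors that are known to be equivalent.*

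## 5 Concluding remarks

Consistency is a poor guide to the shape of weight classes. Six standard rules violate it and still have convex classes. Among three-alternative scoring runoffs, on the other hand, an arbitrarily small rational change to the middle Borda score produces the full complexity of Proposition 5(b). For such rules, the representations of a committee game cannot in general be described by a system of linear inequalities.

Our construction uses many players and yields retracts. We do not determine the exact homotopy type of the classes, or the least $n$ for which a class is disconnected. We also leave open whether classes are convex under ranked pairs, or under Baldwin's and Nanson's elimination rules, when there are four or more alternatives.

## Appendix A: Proofs

Two facts are used repeatedly. First, if two functions on a finite set have the same maximizers, then so does their sum.

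Second, $\mathbf w\sim\mathbf w'$ implies (M) under Black, maximin, and Schulze rule, and under $r^{\mathbf s}$ with $q>0$. To see this, let $S$ rank $x$ first and $y$ second, and let $N\setminus S$ rank $y$ first and $x$ second. Each of these rules then decides between $x$ and $y$ by majority.

### Proof of Proposition 1

Let $\mathbf w\sim\mathbf w'$ and $\mathbf w''=\mathbf w+\mathbf w'$.

*Black rule.* By (M), the three vectors have the same Condorcet winner at a given profile, or none of them has one. In the latter case $\mathbf w$ and $\mathbf w'$ have the same Borda maximizers, and so does $\mathbf w''$.

*Kemeny–Young rule.* If all players rank a subset $A'$ above the other alternatives, then so does every optimal ranking. Hence $\mathbf w$ and $\mathbf w'$ have the same winners at all profiles on all subsets of $A$. The objective value of a ranking $x_1\dots x_m$ is a term depending only on $x_1$ plus the value of $x_2\dots x_m$. So the ranking is optimal if and only if each $x_j$ is a winner on $\{x_j,\dots,x_m\}$. Thus $\mathbf w$ and $\mathbf w'$ have the same optimal rankings. By linearity these are also the optimal rankings for $\mathbf w''$; this last step is the consistency property of Young and Levenglick (1978).

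*Instant runoff.* We use induction on the number of alternatives, starting from one. Alternatives with tally zero are dropped first, without effect on other tallies. By appending alternatives at the bottom of all rankings, we see that $\mathbf w\sim\mathbf w'$ also holds for fewer alternatives. It therefore suffices to show that, at any profile $\mathbf P$, all three counts begin by dropping the same non-empty set.

Let $t_x$ be the first-place tally of $x$ under $\mathbf w$, and let $t(B)=\sum_{x\in B}t_x$. Call a non-empty $B\subsetneq A$ *weak* if $t(B)\le t_y$ for all $y\notin B$, and *doomed* if all these inequalities are strict. As in the familiar practice of batch elimination, the members of a doomed set are dropped before all others. Doomed sets are nested, since $x\in B\setminus B'$ and $y\in B'\setminus B$ would give $t_x<t_y<t_x$.

Obtain $\mathbf P^x$ from $\mathbf P$ by keeping all first choices and otherwise moving $x$ as high as possible. As long as $x$ survives at $\mathbf P^x$, its tally is $t(B)$, where $B$ consists of $x$ and the alternatives dropped so far. All other tallies stay fixed. Among the priority orders under which $x$ wins at $\mathbf P^x$, let $\kappa(x)$ be the least number of alternatives that come after $x$. Put $\kappa(x)=\infty$ if there is no such order. The function $\kappa$, and hence its set $H$ of maximizers, is the same for $\mathbf w$ and $\mathbf w'$.

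Suppose a doomed set exists. Its members have $\kappa=\infty$. An alternative $x$ in no doomed set wins at $\mathbf P^x$ when it has top priority. So $\max\kappa=\infty$, and $H$ is the largest doomed set.

Suppose no doomed set exists. Then all tallies are positive. In a weak set with at least two members, each member is therefore strictly lighter than each non-member. Hence the count at $\mathbf P^x$ passes through every weak set $B\ni x$, as long as $x$ survives. At such a stage, $x$ is tied for elimination with the non-members of tally $t(B)$, and it survives exactly if it has priority over one of them. At all other stages $x$ is safe. Different stages have different values $t(B)$, so their groups of rivals are disjoint. Thus $\kappa(x)$ is the number of weak sets containing $x$.

In this second case, the weak singletons consist of the alternatives with least tally, and every larger weak set contains all these alternatives. So $\max\kappa<\infty$, and $H$ is the set of alternatives with least tally.

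The same analysis applies to $\mathbf w'$. If $\max\kappa=\infty$, then $H$ is doomed for $\mathbf w$ and $\mathbf w'$, hence for $\mathbf w''$. Otherwise $H$ is the set of alternatives with least tally for all three vectors, and all drop the same member of it. ∎

### Proof of Proposition 2

Plurality equivalence means that every partition $(L_x)_{x\in A}$ of $N$ into possibly empty parts has the same heaviest parts under $\mathbf w$ and $\mathbf w'$. This condition passes to $\mathbf w+\mathbf w'$. It also implies that Coombs rule drops the same alternative in every round.

Conversely, suppose $L_y$ is heaviest under $\mathbf w'$ while $w(L_z)>w(L_y)$ for some $z$. For each $x\ne y$, let the players in $L_x$ share a ranking with $y$ first and $x$ last. Let $L_y$ rank $y$ last, and give $y$ the lowest priority. Under $\mathbf w'$, alternative $y$ is dropped at once. Under $\mathbf w$, its last-place weight is $w(L_y)$ in every round, while $L_z$ jointly ranks another alternative last. So $y$ wins. ∎

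### Proof of Proposition 3

Conditions (M) and (C) pass to $\mathbf w+\mathbf w'$, so convexity follows from the characterization.

*Necessity.* We know that equivalence implies (M). Suppose (C) fails. After renumbering, and possibly exchanging the two vectors, $S_2$ is heaviest under $\mathbf w$ but not under $\mathbf w'$, and $S_1$ is heaviest under $\mathbf w'$. Shrink $S_3,\dots,S_m$ so that they partition $N\setminus(S_1\cup S_2)$.

Let the players in $S_1\cap S_2$ rank $a_2a_1a_3\dots a_m$. Let all other players in $S_j$ rank $a_ja_{j+1}\dots a_{j-1}$, with indices modulo $m$. Then $N_{a_ja_{j-1}}=S_j$ for all $j$. Moreover, $N_{a_2y}\supseteq S_2$ for $y\ne a_2$, and $N_{a_1y}\supseteq S_1$ for $y\ne a_1,a_2$. Finally, $N_{a_1a_2}=N\setminus S_2$ holds at least half of the weight.

Under $\mathbf w$, every arc into $a_2$ costs at least $w(S_2)$, and every arc of the cycle $a_1\to\dots\to a_m\to a_1$ costs at most $w(S_2)$. So $a_2$ is a winner under both rules. Under $\mathbf w'$, every arc into $a_1$ costs at least $w'(S_1)$, whereas $a_1\to a_2$ costs $w'(S_2)<w'(S_1)$. So $a_2$ is a winner under neither rule.

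*Sufficiency.* Assume (M) and (C), and let $x$ be a winner under $\mathbf w$. By symmetry it suffices to show that $x$ is a winner under $\mathbf w'$. Note that the opposing coalitions along any directed cycle cover $N$, because rankings are acyclic.

Consider maximin rule. A Condorcet winner is the unique winner under both vectors by (M), so assume there is none. Choose $S=N_{xy}$ with minimal $\mathbf w'$-weight among all $y\ne x$. For each $z\ne x$, choose $T_z=N_{zy}$ with minimal $\mathbf w$-weight among all $y\ne z$. None of these $m$ sets holds more than half of the weight. They oppose one arc into each alternative. These arcs contain a cycle, so the sets cover $N$.

Since $x$ wins under $\mathbf w$, we have $w(S)\ge w(T_z)$ for all $z$. By (C), $w'(S)\ge w'(T_z)$ for all $z$. Hence $x$ wins under $\mathbf w'$.

Consider Schulze rule, and write $\mathrm{cost}'$ for costs under $\mathbf w'$. Fix $y\ne x$ and a $\mathbf w'$-cheapest path $Q$ from $y$ to $x$. If $\mathrm{cost}'(y,x)\ge w'(N)/2$, then the arc $x\to y$ costs at most $w'(N)/2$, and we are done.

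Otherwise, take an arc of $Q$ whose opposing coalition $T$ is $\mathbf w$-heaviest. By (M), $T$ is a minority under both vectors. Since $x$ wins under $\mathbf w$, some path $R$ from $x$ to $y$ has $\mathbf w$-cost at most $w(T)$. The chosen arc lies on a simple cycle $Z$ in $Q\cup R$, and $T$ is $\mathbf w$-heaviest on $Q\cup R$.

If $Z$ has $m$ arcs, then (C) shows that each has $\mathbf w'$-cost at most $w'(T)$, and $Z$ contains a path from $x$ to $y$. If $Z$ has fewer arcs, apply (C) to $Z$ together with any one arc of $R$. This shows that $R$ has $\mathbf w'$-cost at most $w'(T)$. In both cases $\mathrm{cost}'(x,y)\le w'(T)\le\mathrm{cost}'(y,x)$. ∎

### Proof of Proposition 4

Let $A=\{a,b,c\}$ and $D=\{\pm p,\pm q,\pm(p+q)\}$. This set has six elements because $\mathbf s$ is skew. For a single ranking, let $t$ and $t^*$ be the score leads of $a$ and of $b$ over $c$:

| | $abc$ | $bac$ | $acb$ | $bca$ | $cab$ | $cba$ |
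|---|---|---|---|---|---|---|
| $t$ | $p+q$ | $q$ | $p$ | $-q$ | $-p$ | $-p-q$ |
| $t^*$ | $q$ | $p+q$ | $-q$ | $p$ | $-p-q$ | $-p$ |

The score difference of two given alternatives determines the ranking. So we identify rankings with elements $t\in D$ and regard $t^*$ as a function of $t$. A *score form* is a function $\alpha t+\beta t^*$ on $D$ with real coefficients.

**Lemma.**

*(i) The functions $t$, $t^*$, $\operatorname{sgn}t$, $\operatorname{sgn}t^*$ are linearly independent, and each sums to zero over $D$.*

*(ii) A score form with values in $D$ is the score difference of two alternatives.*

*(iii) If $F$ and $G$ are non-zero score forms, then $F(D)+G(D)$ lies in no translate of $D$.*

*Proof.* (i) The sums are evident. Suppose a linear combination vanishes. Adding its values at $abc$ and $cba$ shows that the coefficient of $t^*$ is zero, since $p\ne q$. The pair $bac$, $cab$ does the same for $t$. The values at $abc$ and $acb$ settle the other two coefficients.

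For (ii) and (iii), write a non-zero score form $F$ as a combination of the three alternatives' scores, with coefficients $\gamma_1\ge\gamma_2\ge\gamma_3$ that sum to zero. If two coefficients agree, $F$ takes exactly three values, and their two gaps are in the ratio $p:q$ in some order. Otherwise $F$ has a unique maximizer. It then takes at least four values, as one sees by reversing the maximizing ranking in three adjacent swaps.

(ii) The six rankings form two triples of cyclic shifts. On each triple $F$ sums to zero, and $F^2$ has the same sum on both. The zero-sum triples in $D$ are $\pm(p+q,-p,-q)$ and, if $\{p,q\}=\{e,2e\}$, also $\pm(2e,-e,-e)$. The two types have different sums of squares. So the two triples of values are equal or opposite as multisets.

If they are opposite, then $0=\max F+\min F=\gamma_2(q-p)$. Hence $F$ is $\gamma_1$ times a score difference, and $\gamma_1D\subseteq D$ forces $\gamma_1=1$.

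If they are equal, the maximizer is not unique. Then $F$ takes the three values $\pm(p+q,-p,-q)$. Put $\lambda=\max\{p/q,q/p\}$. Comparing gaps gives $(\lambda+2)/(\lambda-1)=\lambda$, so $\lambda=1+\sqrt3$. This is impossible for integer scores.

(iii) The set $F(D)$ contains three numbers that are not equally spaced, and $|G(D)|\ge3$. A violation would thus give distinct positive numbers $d_1$, $d_2$, $d_1+d_2$, each occurring at least three times as a difference in $D$.

Assume $p>q$, as $D$ is symmetric in $p$ and $q$. The fifteen positive differences in $D$ are
$$q,\ p-q,\ p,\ p+q,\ p+2q,\ 2p+q\ \ \text{(twice each)},\qquad 2q,\ 2p,\ 2p+2q\ \ \text{(once each)}.$$
Coincidences among these nine numbers require $p=3q$ or $p=2q$. The differences that occur at least three times are then $\{2q\}$ and $\{q,2q,4q\}$, respectively. Neither set contains such a triple. ∎

**Step 1: players and test profiles.** Introduce variables $x_1,\dots,x_k$ and $y_j,y_j'$ for $j\le\ell$. Write each of the $2\ell$ expressions $y_j-f_j(\mathbf x)$ and $y_j'-g_j(\mathbf x)$ as a sum of variables with signs, allowing repetitions. If an expression has $h$ such terms, give it its own *block* of $h+7$ *slack variables* and impose the equation
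$$\text{expression}=z_1+\dots+z_{h+7}.\tag{1}$$
Let $V$ be the solution space of these $2\ell$ equations.

We generate points of $V$ with all coordinates in $D$ from *parameters* that range over $D$. There is one parameter $t$ for each $x_i$, which gives $x_i=t$. There is one for each $j$, which gives $(y_j,y_j')=(t,t^*)$. Each block has three parameters $t_1,t_2,t_3$. Its first $h$ slack variables copy the $h$ terms of the expression, and the last seven are
$$t_1,\ -t_1,\ t_2,\ -t_2,\ t_3,\ -t_3^*,\ t_3^*-t_3 .$$
Permuting slack variables within blocks preserves (1).

A *player* is a pair consisting of

- a parameter assignment that is constant apart from at most two parameters, and
- a permutation of the slack variables that is a product of at most four transpositions, each within a block.

The number $n$ of players is polynomial in the unary size of the forms. Each player $i$ determines a point $\mathbf u^i\in V$. Put $\Phi(\mathbf w)=\sum_iw_i\mathbf u^i$ for $\mathbf w\in\mathbb R^n$.

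For each variable $v$ other than the $y_j'$, the *test profile* $\mathbf P^v$ gives player $i$ the ranking $u^i_v$. Then $\Phi(\mathbf w)_v$ is the score lead of $a$ over $c$ at $\mathbf P^v$. The coordinate $\Phi(\mathbf w)_{y_j'}$ is the lead of $b$ over $c$ at $\mathbf P^{y_j}$.

**Step 2: leads and margins can be prescribed.** Consider four linear functions of $\mathbf w$ at each test profile: the score leads of $a$ and $b$ over $c$, and their majority margins over $c$. We claim that every linear relation among all these functions is a combination of the equations (1).

Such a relation says that $\sum_v\psi_v(u^i_v)=0$ for all players $i$, where each $\psi_v$ is a combination of the four functions in Lemma (i). Since each $\psi_v$ sums to zero over $D$, the constants that arise below all vanish.

Let $z,z'$ belong to one block and let $t,t'\in D$. Using $t_1$, $t_2$ and at most three transpositions, we find two players whose points agree except that $(z,z')$ is $(t,t')$ for one and $(t',t)$ for the other. So $\psi_z-\psi_{z'}$ is constant, hence zero. The block therefore has a common function
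$$\psi=\alpha t+\beta t^*+\gamma\operatorname{sgn}t+\gamma'\operatorname{sgn}t^*.$$

Varying $t_1$ gives $\psi(t)+\psi(-t)=0$. At $t=p+q$ this yields $\beta=0$, and at $t=q$ it yields $\gamma'=0$. Varying $t_3$ gives $\psi(t)+\psi(-t^*)+\psi(t^*-t)=0$. A sum of three signs is non-zero, so $\gamma=0$.

Subtracting multiples of the equations (1) now removes all slack variables from the relation. Varying one parameter at a time shows that the remaining $\psi_v$ vanish. With Lemma (i), this proves the claim. In particular, $\Phi$ maps onto $V$.

**Step 3: there are no unintended ties.** Let $\mathbf d\in D^n$ be orthogonal to $\ker\Phi$. We claim that $\mathbf d$ lists the players' score differences between two alternatives at a test profile. (Odlyzko (1988) proved a property of this kind for spans of random sign vectors. Here the linear dependencies are prescribed.)

There is a linear form $\varphi$ in the variables with $d_i=\varphi(\mathbf u^i)$ for all $i$. Call two variables of one block a *split pair* if their coefficients in $\varphi$ differ. No two split pairs are disjoint. Otherwise four transpositions could place two of the parameter pairs $(t,-t)$ on them, and varying these two parameters would contradict Lemma (iii).

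So at most one block contains a split pair $\{z,z'\}$. The other variables of that block share one coefficient. One of $z,z'$ has this coefficient too, or there would again be two disjoint split pairs. After subtracting multiples of the equations (1), $\varphi$ thus involves at most one slack variable.

Fix a permutation that moves the entry $t_1$ of its block to this variable, if there is one. For players with this permutation, $\varphi$ is a sum of score forms in distinct parameters. By Lemma (iii) and $0\notin D$, exactly one of them is non-zero. By Lemma (ii), $\varphi$ is then, up to sign, a single variable or some $y_j-y_j'$. This proves the claim.

In particular, $\mathbf d$ takes all six values, so $\mathbf d\notin\{\pm p\}^n$.

**Step 4: a base point.** The family of parameter assignments is invariant under permutations of $D$. For a fixed permutation of the slack variables, each coordinate is a bijective function of one parameter. So each ranking occurs equally often in each test profile, and all leads and margins vanish at $\mathbf 1=(1,\dots,1)$.

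By Step 2 there is a rational $\mathbf e\in\ker\Phi$ for which both margins over $c$ equal $-1$ at every test profile, and the lead of $b$ over $c$ equals $1$ at the test profiles of all $x$-variables and slack variables. Add a large multiple of $\mathbf 1$ and clear denominators to obtain a positive integer vector $\mathbf w^0\in\ker\Phi$.

Let $\mathbf b^1,\mathbf b^2,\dots$ be an integer basis of $\ker\Phi$, and consider $\mathbf w^0+\sum_j\varepsilon^j\mathbf b^j$. Its coordinates and its products with vectors in $D^n$ are integer polynomials in $\varepsilon$. Let $L$ bound the absolute values of their coefficients. At $\varepsilon=1/(2L+2)$, each non-zero one has the sign of its lowest non-zero coefficient. Clearing denominators gives a positive integer vector $\mathbf w^*\in\ker\Phi$ with these properties:

- $c$ is the Condorcet winner at every test profile;
- $b$ outscores $c$ at the test profiles of all $x$-variables and slack variables;
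- $\mathbf d\cdot\mathbf w^*=0$ for $\mathbf d\in D^n$ only if $\mathbf d$ is orthogonal to $\ker\Phi$.

By Step 3, $\mathbf w^*$ has no majority ties. It has score ties only at test profiles and their renamings, because a score difference determines a ranking.

**Step 5: the class.** Let $U=\{\mathbf w\mid\|\mathbf w-\mathbf w^*\|_1<1/(p+q)\}$. All vectors in $U$ are positive, and every strict score or majority comparison at $\mathbf w^*$ persists on $U$. Let $C$ be the set of points in $V$ whose $x$-variables and slack variables are positive and which satisfy $\min\{y_j,y_j'\}<0$ for all $j$.

All vectors in $U\cap\Phi^{-1}(C)$ are equivalent. Indeed, only test profiles and their renamings need to be checked. At $\mathbf P^{y_j}$, the Condorcet winner $c$ strictly outscores a rival and wins. At the other test profiles, $c$ is strictly last and the fixed majority between $a$ and $b$ decides. Priorities play no role in either case.

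Given $\mathbf x\in X$, put
$$\eta_j=-\tfrac12\min\{f_j(\mathbf x),g_j(\mathbf x)\}>0,\qquad y_j=f_j(\mathbf x)+\eta_j,\qquad y_j'=g_j(\mathbf x)+\eta_j.$$
In each of the two blocks belonging to $j$, divide $\eta_j$ equally among the slack variables. This defines a point $\hat{\mathbf x}\in C$ that is a bounded continuous function of $\mathbf x$.

Let $\Psi$ be a rational linear right inverse of $\Phi$ on $V$, and set
$$\iota(\mathbf x)=\mathbf w^*+\delta\,\Psi(\hat{\mathbf x}).$$
For a small rational constant $\delta>0$, this maps $X$ into $U\cap\Phi^{-1}(C)$, and hence into one class $\mathcal E$. The construction uses only rational linear algebra on matrices of polynomial size, so it takes polynomial time.

Finally, take any $\mathbf w\in\mathcal E$, not necessarily in $U$. By (M), $c$ is the Condorcet winner at every test profile, so it wins exactly if it is not dropped. At $\mathbf P^{y_j}$ it wins even with lowest priority, so it strictly outscores a rival. At the other test profiles it loses even with top priority, so it is strictly last. Therefore $\Phi(\mathbf w)\in C$.

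By (1), the coordinates of $\Phi(\mathbf w)$ satisfy $f_j(\mathbf x)<y_j$ and $g_j(\mathbf x)<y_j'$. Normalizing its $x$-part to sum one thus gives a point $\rho(\mathbf w)\in X$. The map $\rho$ is continuous, and $\Phi(\iota(\mathbf x))=\delta\hat{\mathbf x}$ shows that $\rho(\iota(\mathbf x))=\mathbf x$. ∎

### Proof of Proposition 5

(a) Plurality and antiplurality scores give instant runoff and Coombs rule, which are covered by Propositions 1 and 2.

Consider Borda scores $(2,1,0)$ and let $\mathbf w\sim\mathbf w'$. By (M), these vectors and $\mathbf w''=\mathbf w+\mathbf w'$ agree on all majority comparisons. If $\mathbf w$ and $\mathbf w'$ drop the same alternative at a profile, then so does $\mathbf w''$, and the winners agree.

Suppose they drop $x$ and $y\ne x$. Their common winner is the third alternative $z$, which therefore loses no majority comparison. Its score $w''(N_{zx})+w''(N_{zy})$ is at least the average score $w''(N)$. If $\mathbf w''$ dropped $z$, all three scores would be equal, and all three majority comparisons would be tied. Then all scores would also be equal under $\mathbf w$ and under $\mathbf w'$, contradicting $x\ne y$. So $\mathbf w''$ drops $x$ or $y$, and $z$ wins.

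(b) After barycentric subdivision, the simplices of the complex are the cliques of a graph on $\{1,\dots,k\}$. So the complex is homeomorphic to
$$K=\{\mathbf u\in\mathbb R^k_{\ge0}\mid\textstyle\sum_iu_i=1,\ u_iu_j=0\text{ for all non-adjacent }i\ne j\}.$$
For rational $0<\theta<1$, define
$$Y_\theta=\{\mathbf u\in(-\theta,\infty)^k\mid\textstyle\sum_iu_i=1,\ \min\{u_i,u_j\}<\theta\text{ for all non-adjacent }i\ne j\}.$$
These sets contain $K$, and their closures are compact and shrink to $K$ as $\theta\to0$. A compact polyhedron is a retract of one of its neighborhoods (Hatcher 2002, Theorem A.7). So $K$ is a retract of $Y_\theta$ for small $\theta$.

The substitution $\mathbf x=(\mathbf u+\mathbf 1)/(k+1)$ turns $Y_\theta$ into a set $X$ as in Proposition 4. Constants are homogenized by $\sum_ix_i=1$, and single inequalities are expressed by $f_j=g_j$. Composing the two retractions proves the claim. ∎

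### Proof of Proposition 6

*Hardness.* The following problem is PSPACE-complete (Ito et al. 2011). We are given a graph on $\{1,\dots,\nu\}$, an integer $\tau\ge1$, and two independent sets of size at least $\tau$. Can one be turned into the other by adding or removing one vertex at a time, so that all intermediate sets are independent and have size at least $\tau$?

For an independent set $I$, let
$$Y_I=\{\mathbf u\in(-1,1)^\nu\mid\textstyle\sum_iu_i>\tau-1,\ u_i<0\text{ for all }i\notin I\}.$$
This set is open and convex, and it is non-empty exactly if $|I|\ge\tau$. In that case it contains the point $\mathbf u^I$ obtained by subtracting $1/(2\nu)$ from each coordinate of the indicator vector of $I$. Moreover, $Y_I\cap Y_J=Y_{I\cap J}$. Hence $\mathbf u^I$ and $\mathbf u^J$ are joined by a path in the union $Y$ of all these sets if and only if $I$ can be turned into $J$.

The set $Y$ consists of the $\mathbf u\in(-1,1)^\nu$ with $\sum_iu_i>\tau-1$ and $\min\{u_i,u_j\}<0$ for every edge $ij$. Normalizing $(1,1+u_1,\dots,1+u_\nu)$ to sum one maps it homeomorphically onto a set $X$ as in Proposition 4, with coefficients of absolute value $O(\nu)$.

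The maps $\iota$ and $\rho$ carry paths in both directions. So two points of $X$ are joined in $X$ if and only if their images under $\iota$ are joined in $\mathcal E$. These images are equivalent and computable in polynomial time. Scaling them to integers completes the reduction.

*Membership.* Call the set of weight vectors with given signs of all $w_i$ and all $\mathbf d\cdot\mathbf w$, $\mathbf d\in D^n$, a *face*. Faces are convex, and each class is a union of faces. Two vectors admit a neutral phase-in exactly if their faces are linked by a chain of faces in one class such that, of any two consecutive faces, one lies in the closure of the other.

By Cramer's rule, each non-empty face contains an integer vector of polynomial bit length. For two such vectors, equivalence and the closure relation can be checked in polynomial space by running through all profiles and all sign conditions. So a chain can be guessed step by step in polynomial space. By Savitch (1970), nondeterministic polynomial space equals PSPACE. ∎
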